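# Delayed Dynamics for Modeling Parallel Unmasking: A Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel unmasking in random order is the basic sampler for masked diffusion models. Its standard analyses condition on the order and give a Kullback–Leibler (KL) error of order $D/N$, where $N$ is the number of network calls and $D$ measures the total dependence among the $n$ tokens. Since $D$ is proportional to $n$ even for a Markov chain, these bounds leave open whether the sampler can generate such sequences accurately in $o(n)$ calls. We show that it can for all weakly dependent targets, a class that includes mixing hidden Markov models and all spectrally independent distributions with conditional probabilities bounded below. We model the sampler as a sequential process with delay and compare it with a *shadow process*, which makes nearly the same delayed updates but has exactly the right marginals. With a cosine schedule, $O(\sqrt n/\varepsilon)$ calls give total variation error $\varepsilon$. If influences are summable, the KL error is $O(D/N^2)$. The constants do not depend on the alphabet size, and learned denoisers are allowed. A matching lower bound holds for every schedule of positions chosen without knowledge of the target.

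## 1 Introduction

Masked diffusion models generate a sequence by starting from a fully masked string and filling in several positions per network call [Chang et al., 2022; Sahoo et al., 2024]. Let $Z=(Z_1,\dots,Z_n)$ have the target law $\pi$. Given a partially revealed string $y$, the network estimates the conditional law $m_i(y)$ of every masked token. In each of $N$ rounds, the basic sampler picks some masked positions at random and fills them independently. If the tokens of a round are listed one after another, the update rule is

$$X_{t+1}=X_t+(i_t,a_t),\qquad a_t\sim m_{i_t}(X_{s(t)}),\tag{1}$$

where $i_t$ is a uniformly random masked position and $s(t)\le t$ is the start of the current round. The rule is exact when $s(t)=t$. Parallelism introduces the delay $t-s(t)$.

The effect of this delay has mostly been bounded through the dependence in $\pi$. Put

$$D=\sum_{i=1}^n I(Z_i;Z_{-i}),$$

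which is the sum of the total correlation and the dual total correlation. Li and Cai [2025] prove a KL error of $O(D/N)$. Chen et al. [2025] and Lavenant and Zanella [2025] study the exact factorization error and optimize the schedule. Up to logarithms, $D$ can be replaced by either of its two summands [Chen et al., 2025; Zhao and Cai, 2026]. Liang et al. [2026] work directly in total variation (TV), with bounds at least linear in $n$.

However, the KL analyses have two limitations. (1) They bound the error *given the unmasking order*, although the user discards the order. (2) That conditional error really is of order $D/N$ in simple examples. When each token shares a constant amount of information with a few others, refining it cannot certify fewer than $\Omega(n)$ calls.

Several recent works bear on whether this barrier is real. Feng et al. [2025] exhibit a hidden Markov model that needs linearly many rounds. Wu [2026] separates the round complexities obtained by measuring KL before and after averaging over schedules. Other procedures can be faster. Known Markov structure permits conditionally independent rounds [Wen et al., 2026], and speculative rejection samples any target in $\widetilde O(\sqrt n)$ rounds by querying many different contexts in each round [Anari et al., 2025]. To our knowledge, no sublinear guarantee was known for the plain sampler (1) on a general class of targets with extensive dependence.

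In this paper we prove such a guarantee and show that it is optimal. First, we construct a small perturbation of (1) whose output law is exactly $\pi$. It corrects only the *conditional mean* of the delay error given the current string, and it is used only in the proof.

Second, we bound this correction by moment estimation and an energy function, with the following results.

1. For weakly dependent targets, the TV error is $O(\sqrt n/N)$.
2. If influences are also summable, the KL error is $O(D/N^2)$, in place of $O(D/N)$.
3. No schedule of positions that ignores the target improves the resulting TV rate $\min\{1,\sqrt D/N\}$ for $N\le n/2$.

## 2 Backgrounds

We first fix the sampler and then describe the class of targets.

### 2.1 Basic Settings of Parallel Unmasking

Let $\pi$ have full support on $\Sigma^n$, where $\Sigma$ is finite and $n\ge2$. A *context* $y$ assigns tokens to some positions, and $M(y)$ is the set of its masked positions. We write $y+(j,a)$ for revealing token $a$ at $j$, and $y\setminus S$ for masking the positions in $S$. For $i\in M(y)$, let $m_i(y)=m_i(\cdot\mid y)$ be the law of $Z_i$ given that $Z$ agrees with $y$. Put $\mu_i=m_i(\varnothing)$.

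**The sequential process** reveals $Z$ in a uniformly random order independent of $Z$. Its context after $t$ steps is $Y_t$. It follows (1) with no delay. Given $Y_t$, all orders of the revealed positions are equally likely.

**The parallel sampler** has a schedule $0=t_0\le\dots\le t_N=n$ and a learned denoiser $\hat m$. It follows (1) with $\hat m$ in place of $m$, and with $s(t)=t_\ell$ for $t_\ell\le t<t_{\ell+1}$. Empty rounds are skipped. We denote its output law by $\hat\pi$. Its training error is the usual excess log loss under the data law,

$$\mathcal E_{\rm tr}=\sum_\ell (t_{\ell+1}-t_\ell)\,\mathbb E\,\mathrm{KL}\big(m_I(Y_{t_\ell})\,\|\,\hat m_I(Y_{t_\ell})\big),$$

where $I$ is uniform on $M(Y_{t_\ell})$. We use the cosine schedule

$$t_\ell=\lfloor n\sin^2(\ell\delta)\rfloor,\qquad \delta=\frac{\arcsin 1}{N}.\tag{2}$$

Schedules of this shape are common in practice, and Zhang and Syed [2025] give a geometric motivation for them.

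### 2.2 Weakly Dependent Targets

For signed measures on the token at position $i$, set
$$\langle u_i,v_i\rangle=\sum_a \frac{u_i(a)v_i(a)}{\mu_i(a)}.$$
For families indexed by positions, sum over the positions. We write $|\cdot|$ for the resulting norms. By Cauchy–Schwarz, $\sum_a|v_i(a)|\le|v_i|$.

For $j\in M(y)$, the influence of revealing $a$ at $j$ is the family

$$\Delta_{ja}(y)=\big(m_i(y+(j,a))-m_i(y)\big)_{i\in M(y)\setminus\{j\}},$$

extended by zero at $j$. Our assumptions involve two constants $\kappa,L\ge1$.

* **(A) Soft interactions.** $m_i(a\mid y)\le\kappa\, m_i(a\mid y')$ for all tokens $a$ and all contexts $y,y'$ that mask $i$.
* **(B) Lipschitz denoiser.** $\sum_{j\in M(y)}\max_a\langle v,\Delta_{ja}(y)\rangle^2\le L^2|v|^2$ for all $y$ and $v$.

We call $\pi$ *weakly dependent* if both hold. Condition (B) bounds the operator norm of the discrete Jacobian of the true denoiser. Neither constant needs to be small, and no geometry on the positions is assumed. Sometimes we add a third condition.

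* **(C) Summable influences.** $\sum_i\sum_c|\Delta_{ja}(y)_i(c)|\le L$ for all $y,j,a$.

Examples are given in Section 4.3. Throughout, $C$ denotes a constant bounded by a polynomial in $\kappa$ and $L$.

Let $Y^i_t$, $0\le t\le n-1$, be the sequential process that never reveals position $i$. It describes $(Y_0,\dots,Y_t)$ conditioned on $i\in M(Y_t)$, an event of probability $(n-t)/n$. The sequence $m_i(Y_t^i)$ is a martingale. For $1\le t\le n-1$ define

$$\alpha_t=\frac1n\sum_i\mathbb E\big|m_i(Y^i_t)-m_i(Y^i_{t-1})\big|^2,$$

$$\beta_t=\frac1n\sum_i\mathbb E\Big|m_i(Y^i_t)-\frac1t\sum_{j\notin M(Y^i_t)}m_i(Y^i_t\setminus j)\Big|^2 .$$

Thus $\alpha_t$ measures an increment of the denoiser, and $\beta_t$ measures what is left of it when we forget which token came last.

**Proposition 2.1.** *Under (A) and (B), the following hold for every context $y$.*

*(a) $\mathrm{KL}(r\|m_i(y))\le\chi^2(r\|m_i(y))\le\kappa|r-m_i(y)|^2$ for every law $r$ on $\Sigma$.*

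*(b) $|\Delta_{ja}(y)|\le L$, and $\big|\sum_{j,a}e_j(a)\Delta_{ja}(y)\big|\le L|e|$ for every family $e$.*

*(c) If the variables $g_j(Z_j)$, $j\in M(y)$, take values in a Euclidean space and have mean zero given $y$, then*
$$\sum_{j\ne j'}\mathbb E[\langle g_j,g_{j'}\rangle\mid y]\le L\sqrt\kappa\sum_j\mathbb E[|g_j|^2\mid y].$$

*(d) $n\sum_t\alpha_t\le2\kappa D$ and $D\le n\log\kappa$.*

*Proof.* Part (a) follows from $m_i(y)\ge\mu_i/\kappa$.

For (b), test against a unit vector $v$. The first claim is immediate from (B). For the second,
$$\sum_{j,a}e_j(a)\langle v,\Delta_{ja}\rangle\le\sum_j|e_j|\max_a|\langle v,\Delta_{ja}\rangle|\le L|e|.$$

For (c), it suffices to treat real $g_j$. Put $v_j=\mu_jg_j$, so that $|v|^2\le\kappa\sum_j\mathbb E[g_j^2\mid y]$. The left side equals $\sum_j\mathbb E[g_j(Z_j)\langle v,\Delta_{jZ_j}\rangle\mid y]$. Apply Cauchy–Schwarz and (B).

For (d), orthogonality of martingale increments gives
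$$n\sum_t\alpha_t=\sum_i\mathbb E\,\chi^2(m_i(Z_{-i})\|\mu_i).$$
The likelihood ratios here are at most $\kappa$, and $u\log u-u+1\ge(u-1)^2/(2\kappa)$ on $[0,\kappa]$. This proves the first claim. The same ratio bound gives $I(Z_i;Z_{-i})\le\log\kappa$. $\square$

## 3 Shadow Approximation of Parallel Unmasking

In this section we build a process with exact marginals and bound its distance from the parallel sampler.

Matching marginals through conditional expectations is the principle of Markovian projection [Gyöngy, 1986]. Mou et al. [2022] gain an order of accuracy for Langevin discretizations by conditioning the stale drift on the current state. Our correction is the maximal-coupling kernel familiar from speculative decoding [Leviathan et al., 2023], applied to the conditional mean of the stale law.

### 3.1 The Shadow Process

From now on $(X_t)$ denotes the shadow process, started at $X_0=\varnothing$. At step $t$ it picks $i_t$ uniformly from $M(X_t)$ and draws $a_t$ from a law $r_{t,i_t}$. Each round is declared in advance to be *plain* or *corrected*. Consider a round with steps $s\le t<s+k$.

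In a plain round, $r_{t,i}=m_i(X_t)$.

In a corrected round, define the delay error and its conditional mean by

$$\xi_t=\big(m_i(X_t)-m_i(X_s)\big)_{i\in M(X_t)},\qquad w_t=\mathbb E[\xi_t\mid X_t].$$

These depend only on the process up to time $t$, so the definition is inductive. Fix $i\in M(X_t)$ and abbreviate
$$p=m_i(X_s),\qquad \bar p=\mathbb E[p\mid X_t],\qquad w=w_{t,i}=m_i(X_t)-\bar p .$$
Let $w^+$ and $w^-$ be the positive and negative parts of $w$. Set $r_{t,i}=p$ if $w=0$, and otherwise

$$r_{t,i}(a)=p(a)-\frac{p(a)}{\bar p(a)}w^-(a)+w^+(a)\,\frac{\sum_c w^-(c)\,p(c)/\bar p(c)}{\sum_c w^-(c)}.\tag{3}$$

**Proposition 3.1.** *Each $r_{t,i}$ is a probability law, and $r_{t,i}\le(1+\kappa^2)\,m_i(X_s)$. In a corrected round,*
$$|r_{t,i}-m_i(X_s)|\le\kappa|w_{t,i}|.\tag{4}$$
*For every $t$, the pair $(X_t,X_{t+1})$ has the law of $(Y_t,Y_{t+1})$. In particular $X_n\sim\pi$.*

*Proof.* Expression (3) is nonnegative because $w^-\le\bar p$. It sums to one because $w^+$ and $w^-$ have equal mass.

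By (A), $p\le\kappa\bar p$. Hence $|r_{t,i}(a)-p(a)|\le\kappa|w(a)|$, which gives (4). Also $r_{t,i}\le p+\kappa m_i(X_t)\le(1+\kappa^2)p$. In a plain round, $r_{t,i}\le\kappa p$.

Given $X_t$, expression (3) is linear in $p$, and at $p=\bar p$ it equals $\bar p+w$. So $\mathbb E[r_{t,i}\mid X_t]=m_i(X_t)$ in both kinds of round. The last claims follow by induction on $t$. $\square$

### 3.2 Approximation Error

Define the *cost* of a round as
$$\sum_{t=s}^{s+k-1}\mathbb E\,|r_{t,i_t}-m_{i_t}(X_s)|^2 .$$

**Theorem 3.2.** *Under (A),*
$$\mathrm{KL}(\pi\|\hat\pi)\le\frac{3\kappa}2\sum_{\rm rounds}\mathrm{cost}+(\kappa^2+5)\,\mathcal E_{\rm tr}.$$

*Proof.* We may assume $\mathcal E_{\rm tr}<\infty$. Since $X_n\sim\pi$, data processing and the chain rule give
$$\mathrm{KL}(\pi\|\hat\pi)\le\sum_t\mathbb E\,\mathrm{KL}\big(r_{t,i_t}\,\|\,\hat m_{i_t}(X_{s(t)})\big).$$
Consider one term, with $r=r_{t,i}$, $p=m_i(X_s)$ and $\hat p=\hat m_i(X_s)$. Put $\rho=r/p$, $u=\hat p/p$ and $\psi(u)=u-1-\log u\ge0$. Then $\mathrm{KL}(p\|\hat p)=\sum p\,\psi(u)$ and
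$$\mathrm{KL}(r\|\hat p)=\mathrm{KL}(r\|p)+\sum p\,\rho\,\psi(u)-\sum p\,(\rho-1)(u-1).$$
We have
$$-(\rho-1)(u-1)\le\tfrac12(\rho-1)^2+4\psi(u).$$
For $u\le2$ this follows from $\psi(u)\ge(u-1)^2/8$. For $u>2$ it follows from $\rho\ge0$ and $u-1\le4\psi(u)$. Since $\rho\le1+\kappa^2$, we get
$$\mathrm{KL}(r\|\hat p)\le\tfrac32\chi^2(r\|p)+(\kappa^2+5)\,\mathrm{KL}(p\|\hat p).$$
Apply Proposition 2.1(a) to the first term. The context $X_s$ has the law of $Y_s$, and given $X_s$ the position $i_t$ is uniform on $M(X_s)$. So the expectations of $\mathrm{KL}(p\|\hat p)$ sum to $\mathcal E_{\rm tr}$. $\square$

By (4), it remains to bound $w_t$. Let $S_t$ be the set of positions revealed in steps $s,\dots,t-1$, so that $X_s=X_t\setminus S_t$. Let $U_x$ be the uniform law on the $(t-s)$-subsets of the revealed positions of $x$. For the sequential process this is the law of $S_t$ given the current context $x$. For the shadow process it need not be. Define

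$$w_t^\circ(x)=\mathbb E_{S\sim U_x}\big(m_i(x)-m_i(x\setminus S)\big)_{i\in M(x)},$$

$$J_t(x)=\mathrm{KL}\big(\mathrm{Law}(S_t\mid X_t=x)\,\|\,U_x\big).$$

The quantity $J_t$ measures how much the current string reveals about which of its tokens are recent.

**Theorem 3.3.** *Under (A) and (B), $|w_t-w_t^\circ|^2\le C(J_t+J_t^2)$ pointwise. If (C) also holds, then $|w_t-w_t^\circ|^2\le CJ_t$.*

*Proof.* Fix $x$ and let $q=t-s$. The case $q=0$ is trivial.

(1) *An entropy inequality.* Let $S\sim U_x$ and let $j$ be uniform in $S$. Write $\mathrm{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. For positive $f$,
$$\mathrm{Ent}\,f(S)\le q\,\mathbb E\,\mathrm{Ent}\big(f(S)\mid S\setminus j\big).\tag{5}$$
This is a special case of [Cryan et al., 2021, Lemma 11], and we recall a short proof.

Normalize $\mathbb Ef=1$. Draw a set from $fU_x$ and list it in random order as $j_1,\dots,j_q$. By the chain rule,
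$$\mathrm{Ent}f=\sum_{u=1}^q d_u,\qquad d_u=\log(t-u+1)-H(j_u\mid j_{<u}).$$
Exchangeability gives
$$d_{u+1}-d_u=I(j_u;j_{u+1}\mid j_{<u})+\log\Big(1-\frac1{t-u+1}\Big).$$
This is nonnegative by data processing. Indeed $j_u\ne j_{u+1}$, whereas two independent draws from one law on $t-u+1$ points coincide with probability at least $1/(t-u+1)$. Hence $\mathrm{Ent}f\le q\,d_q$, which is (5).

(2) *Concentration.* Put $v=w_t(x)-w^\circ_t(x)$. For any set $S$ of revealed positions, let
$$F(S)=\sum_{i\in M(x)}\langle v_i,\,m_i(x)-m_i(x\setminus S)\rangle .$$
Extend $v$ by zero outside $M(x)$. For $j\in S$,
$$F(S)-F(S\setminus j)=\langle v,\Delta_{jx_j}(x\setminus S)\rangle .$$
All these differences involve the *same* context $x\setminus S$. By (B), their squares sum to at most $L^2|v|^2$. In particular, each has absolute value at most $h=L|v|$.

Under (C) we may instead take $h=\kappa L$. This is because $v_i$ is a difference of two mixtures of conditional laws, so $|v_i(c)|\le\kappa\mu_i(c)$.

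We use the inequality $\mathrm{Ent}f\le\mathbb E[f\log(f/c)-f+c]$, valid for every constant $c>0$. Apply it conditionally in (5), with $f=e^{\lambda F(S)}$ and $c=e^{\lambda F(S\setminus j)}$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we obtain
$$\mathrm{Ent}\,e^{\lambda F}\le\lambda^2L^2|v|^2\,\mathbb Ee^{\lambda F}\qquad\text{for }\lambda\ge0,\ \lambda h\le1 .$$
The derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda F}$ is therefore at most $L^2|v|^2$. Integrating, as in Herbst's argument [Boucheron et al., 2013], gives
$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\lambda^2L^2|v|^2$$
in the same range.

(3) *Change of measure.* The means of $F$ under $\mathrm{Law}(S_t\mid X_t=x)$ and under $U_x$ differ by $|v|^2$. The variational formula for KL gives
$$|v|^2\le J_t/\lambda+\lambda L^2|v|^2 .$$
Taking $\lambda=1/\max\{2L^2,h\}$ yields $|v|^2\le2J_t\max\{2L^2,h\}$. The two choices of $h$ give the two claims. $\square$

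## 4 Convergence Analysis: Techniques and Examples

Two quantities remain. We control $J_t$ by *moment estimation* and $w_t^\circ$ by an *energy function*. For a round with steps $s\le t<s+k$, write

$$R=n-s,\qquad A=\sum_{t=s+1}^{s+k-1}\alpha_t,\qquad B=\sum_{t=s+1}^{s+k-1}\beta_t .$$

### 4.1 Moment Estimation

Along the shadow process the denoiser is no longer a martingale. Its drift, however, is proportional to the delay error, which gives closed recursions for the moments.

**Theorem 4.1.** *Assume (A) and (B). In a corrected round with $k\le R/(2\kappa L)$, every step $t$ satisfies*
$$\mathbb EJ_t\le CkA,\qquad\mathbb EJ_t^2\le CkA\Big(1+\frac{k^2}R\Big).$$

*Proof.* (1) *Moments of the delay error.* Let $e_t=(r_{t,i}-m_i(X_t))_{i\in M(X_t)}$. By (4), $|e_t|\le|\xi_t|+\kappa|w_t|$. Conditional Jensen then gives
$$\mathbb E|e_t|^p\le(2\kappa)^p\,\mathbb E|\xi_t|^p,\qquad p=2,4.\tag{6}$$

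Put $\Delta_t=\Delta_{i_ta_t}(X_t)$. The family $\xi_{t+1}$ is $\xi_t+\Delta_t$ with position $i_t$ removed, so $|\xi_{t+1}|\le|\xi_t+\Delta_t|$. By Propositions 2.1(b) and 3.1,
$$|\Delta_t|\le L,\qquad\mathbb E|\Delta_t|^2=(n-t-1)\alpha_{t+1}\le R\alpha_{t+1}.$$
Since $\sum_am_j(a\mid y)\Delta_{ja}(y)=0$, Proposition 2.1(b) also gives
$$\big|\mathbb E[\Delta_t\mid X_0,\dots,X_t]\big|=\frac{\big|\sum_{j,a}e_{t,j}(a)\Delta_{ja}(X_t)\big|}{n-t}\le\frac{2L|e_t|}R .$$

Let $P_t=\mathbb E|\xi_t|^2$ and $Q_t=\mathbb E|\xi_t|^4$. Expand $|\xi+\Delta|^2$, and use
$$|\xi+\Delta|^4\le|\xi|^4+4|\xi|^2\langle\xi,\Delta\rangle+8|\xi|^2|\Delta|^2+3|\Delta|^4 .$$
Together with Hölder's inequality and (6), this gives, for $s\le t\le s+k-2$,
$$P_{t+1}\le\Big(1+\frac{8\kappa L}R\Big)P_t+R\alpha_{t+1},$$
$$Q_{t+1}\le\Big(1+\frac{16\kappa L}R\Big)Q_t+8L^2P_t+3L^2R\alpha_{t+1}.$$
Both sequences vanish at $t=s$. The product of the growth factors over the round is at most $e^8$. Therefore
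$$P_t\le CRA,\qquad Q_t\le CkRA.\tag{7}$$

(2) *Moments of the likelihood ratio.* The log-likelihood ratio of the segment $(X_s,\dots,X_t)$ against $(Y_s,\dots,Y_t)$ is
$$G=\sum_{u=s}^{t-1}\log\frac{r_{u,i_u}(a_u)}{m_{i_u}(a_u\mid X_u)} .$$
The two segments have the same law at time $t$. So $G$ is also their log-likelihood ratio conditionally on the endpoint. Data processing gives
$$0\le J_t\le\mathbb E[G\mid X_t].$$

Put $\chi_u=\kappa|e_u|^2/(n-u)$. Given $X_0,\dots,X_u$, the summand with index $u$ has mean in $[0,\chi_u]$, by Proposition 2.1(a). Its second moment is also at most $\chi_u$, because $z\log^2z\le(z-1)^2$ for $z\ge0$. Splitting $G$ into a martingale and its compensator yields
$$\mathbb EJ_t\le\sum_u\mathbb E\chi_u,\qquad\mathbb EJ_t^2\le\mathbb EG^2\le2\sum_u\mathbb E\chi_u+2k\sum_u\mathbb E\chi_u^2 .$$
By (6) and (7), $\mathbb E\chi_u\le CA$ and $\mathbb E\chi_u^2\le CkA/R$. Both claims follow. $\square$

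### 4.2 Energy Function

Jensen's inequality gives only $\beta_t\le\alpha_t$. In the bulk of the process we need to gain a factor of order $n$. We obtain it on average over time from the energy
$$\mathcal H_t=t(n-t)\alpha_t,\qquad\mathcal H_0=0.$$
The computation is a discrete Bochner inequality. It is related to the comparison of up-down and down-up walks by Kaufman and Oppenheim [2020].

**Theorem 4.2.** *Under (A) and (B),*
$$\sum_{t=1}^{n-1}t(n-t)\beta_t\le2\kappa(1+L\sqrt\kappa)\,D.\tag{8}$$
*Moreover, every step $t$ of a corrected round satisfies $\mathbb E|w_t^\circ|^2\le(n-t)\,kB$.*

*Proof.* Let $\eta=L\sqrt\kappa$. Choose $i$ uniformly at random, and write $f=m_i$. For $t\ge2$, let $y=Y^i_{t-2}$, and let $j,j'$ be the next two positions revealed. Define
$$g_j=f(y+(j,Z_j))-f(y),\qquad F=f(Y_t^i)-f(y).$$
Expanding the square in the definition of $\beta_t$ and using exchangeability of the order,
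$$\beta_t=\frac{\alpha_t}t+\frac{t-1}t\,\mathbb E\langle F-g_j,\,F-g_{j'}\rangle .$$
The martingale property gives
$$\mathbb E|F|^2=\alpha_t+\alpha_{t-1},\qquad \mathbb E\langle F,g_j\rangle=\mathbb E\langle F,g_{j'}\rangle=\alpha_{t-1}.$$
Given $i$ and $y$, the pair $(j,j')$ is a uniform pair of distinct elements among $n-t+1$ positions. Proposition 2.1(c) therefore gives $\mathbb E\langle g_j,g_{j'}\rangle\le\eta\,\alpha_{t-1}/(n-t)$. Hence
$$\beta_t\le\alpha_t-\frac{t-1}t\Big(1-\frac\eta{n-t}\Big)\alpha_{t-1}.$$
Multiplying by $t(n-t)$, we get
$$t(n-t)\beta_t\le\mathcal H_t-\mathcal H_{t-1}+(1+\eta)(t-1)\alpha_{t-1}.$$
This also holds for $t=1$, with the last term omitted, since $\beta_1=\alpha_1$. Sum over $t$ and use $\mathcal H_{n-1}=(n-1)\alpha_{n-1}$. The total is at most $(1+\eta)\sum_tt\alpha_t$, and Proposition 2.1(d) gives (8).

For the second claim, telescope:
$$w^\circ_{t,i}(x)=\sum_{u=s+1}^t\mathbb E\big[m_i(Y^i_u)-m_i(Y^i_{u-1})\,\big|\,Y^i_t=x\big].$$
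Given $Y^i_u$ and $Y^i_t$, the last position revealed in $Y^i_u$ is uniform among its $u$ positions. Each increment can thus be replaced by the averaged increment that defines $\beta_u$. Since $X_t$ has the law of $Y_t$, Cauchy–Schwarz and Jensen give
$$\mathbb E|w^\circ_t|^2=\frac{n-t}n\sum_i\mathbb E|w^\circ_{t,i}(Y^i_t)|^2\le(n-t)(t-s)\sum_{u=s+1}^t\beta_u .\qquad\square$$

### 4.3 Convergence Rates and Examples

We now combine the two estimates.

**Theorem 4.3.** *Let $\pi$ satisfy (A) and (B), and run the parallel sampler with schedule (2). For every $N\ge1$,*
$$\mathrm{KL}(\pi\|\hat\pi)\le C\,\frac D{N^2}\Big(1+\frac n{N^2}\Big)+(\kappa^2+5)\,\mathcal E_{\rm tr},$$
*and consequently*
$$\mathrm{TV}(\pi,\hat\pi)\le C\Big(\frac{\sqrt n}N+\sqrt{\mathcal E_{\rm tr}}\Big).$$
*If (C) also holds, then*
$$\mathrm{KL}(\pi\|\hat\pi)\le C\,\frac D{N^2}+(\kappa^2+5)\,\mathcal E_{\rm tr}.$$

*Proof.* Declare a round corrected if $k\ge2$ and $k>128\kappa Ln\delta^2$. Declare all other rounds plain.

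(1) *Plain rounds.* Here the process is sequential. By orthogonality of martingale increments, the cost is
$$\sum_{t=s}^{s+k-1}\sum_{u=s+1}^t\alpha_u\le kA.$$
If $k=1$ then $A=0$. So every plain round costs at most $Cn\delta^2A$.

(2) *Sizes of corrected rounds.* Let $s=t_\ell$ and $s<t<s+k$. Then $t=n\sin^2\theta$ for some $\theta\in(\ell\delta,(\ell+1)\delta)$, and
$$\frac k2\le k-1\le n\sin\delta\,\sin((2\ell+1)\delta)\le n\delta(\sin2\theta+\delta)=2\delta\sqrt{t(n-t)}+n\delta^2 .$$
Since $n\delta^2\le k/4$, we obtain
$$k^2\le64\delta^2\,t(n-t)\le64n\delta^2R.\tag{9}$$
Dividing by $k>128\kappa Ln\delta^2$ gives $k\le R/(2\kappa L)$. So Theorem 4.1 applies.

(3) *Costs of corrected rounds.* By (4) and Theorems 3.3, 4.1 and 4.2, the cost is at most
$$2\kappa^2\sum_{t=s}^{s+k-1}\frac{\mathbb E|w_t^\circ|^2+\mathbb E|w_t-w_t^\circ|^2}{n-t}\le Ck^2B+C\,\frac{k^2}R\Big(1+\frac{k^2}R\Big)A .$$
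By (9), this is at most
$$C\delta^2\sum_{t=s+1}^{s+k-1}t(n-t)\beta_t+Cn\delta^2(1+n\delta^2)A .$$
Under (C), Theorem 3.3 has no $J_t^2$ term, and the factor $1+n\delta^2$ disappears.

Sum over the rounds, using (8) and Proposition 2.1(d). Since $\delta\le2/N$, Theorem 3.2 gives both KL bounds. For $N\ge\sqrt n$, the TV bound follows from Pinsker's inequality and $D\le n\log\kappa$. For smaller $N$ it is trivial. $\square$

Our first example is the class of spectrally independent laws [Anari et al., 2020]. We say that $\pi$ is *$\Lambda$-spectrally independent*, with $\Lambda\ge1$, if for every context $y$ and all real functions $g_j$,
$$\mathrm{Var}\Big(\sum_{j\in M(y)}g_j(Z_j)\,\Big|\,y\Big)\le\Lambda\sum_{j\in M(y)}\mathrm{Var}(g_j(Z_j)\mid y).$$
For instance, Ising models on arbitrary bounded-degree graphs have this property in the interior of the tree uniqueness regime [Chen et al., 2021].

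**Corollary 4.4.** *Suppose that $\pi$ is $\Lambda$-spectrally independent and that $m_i(a\mid y)\ge b>0$ always. Then (A) and (B) hold with $\kappa=1/b$ and $L=\Lambda/b$. With the exact denoiser, $\mathrm{poly}(\Lambda/b)\,\sqrt n/\varepsilon$ calls give TV error $\varepsilon$.*

*Proof.* Condition (A) is immediate. Fix $y$. On the centered functions in $\bigoplus_jL^2(m_j(y))$, define
$$(Kg)_j(a)=\sum_{i\ne j}\mathbb E[g_i(Z_i)\mid y,Z_j=a].$$
The operator $K$ is self-adjoint, and the quadratic form of $I+K$ is $\mathrm{Var}(\sum_jg_j\mid y)$. So the spectrum of $K$ lies in $[-1,\Lambda-1]$, and $\|K\|\le\Lambda$.

Given $v$, let $g_i$ be the centered version of $v_i/\mu_i$. Then $\|g\|^2\le\kappa|v|^2$ and $(Kg)_j(a)=\langle v,\Delta_{ja}(y)\rangle$. Thus
$$\sum_j\max_a\langle v,\Delta_{ja}\rangle^2\le\frac{\|Kg\|^2}b\le\frac{\Lambda^2|v|^2}{b^2}.\qquad\square$$

In the second example, the constants are independent of the vocabulary.

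**Corollary 4.5.** *Let $\pi$ be a finite-state hidden Markov model with arbitrary positive emission probabilities. Suppose that, for some positive law $\nu$ and some $\gamma\in(0,1)$, the initial law and every row of the transition matrix lie between $\gamma\nu$ and $\nu/\gamma$. Then (A), (B) and (C) hold with $\kappa=\gamma^{-6}$ and $L=2\gamma^{-8}$. With the exact denoiser,*
$$\mathrm{KL}(\pi\|\hat\pi)\le\mathrm{poly}(1/\gamma)\,\frac{D}{N^2}.$$
*The same holds after any permutation of the positions.*

*Proof.* Given the neighboring hidden states, the hidden state at $i$ has law between $\gamma^3\nu$ and $\gamma^{-3}\nu$. So the laws of $Z_i$ given these neighbors lie within a factor $\gamma^{-6}$ of one another. Every $m_i(y)$ is a mixture of them, which proves (A).

Given $y$, the hidden states form a Markov chain in either direction. By Bayes' rule, the rows of each of its kernels share a common component of mass $\gamma^2$. Revealing $Z_j$ does not change the kernels leading away from $j$. It therefore changes the law of the hidden neighbors of $i$ by at most $(1-\gamma^2)^{|i-j|-1}$ in TV. Hence, for $i\ne j$,
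$$|\Delta_{ja}(y)_i(c)|\le c_{ij}\,\mu_i(c),\qquad c_{ij}=\kappa(1-\gamma^2)^{|i-j|-1}.$$
Set $c_{jj}=0$. The row and column sums of $(c_{ij})$ are at most $2\kappa/\gamma^2=L$. This proves (C) and bounds the operator norm of $(c_{ij})$ by $L$. Condition (B) follows from $|\langle v,\Delta_{ja}\rangle|\le\sum_ic_{ij}|v_i|$. All three conditions are invariant under permutations. $\square$

**Discussion:** (1) For KL error $\varepsilon$, the bound of Li and Cai [2025] asks for $O(D/\varepsilon)$ calls. Theorem 4.3 asks for $O(1+\sqrt{D/\varepsilon})$ under (C), and for $O(\sqrt n+\sqrt{D/\varepsilon})$ without it. When both total correlations are of order $n$, as for a fixed stationary chain with dependent tokens, the bounds of Chen et al. [2025] and Zhao and Cai [2026] are also linear in $n$.

(2) The earlier KL bounds hold without structural assumptions and carry the training error with coefficient one. Ours needs weak dependence and loses a constant factor on the training error.

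(3) Unlike the speculative method of Anari et al. [2025], the sampler here evaluates one context per round and rejects nothing. It also needs no knowledge of the dependence graph or of $\kappa$, $L$ and $D$.

## 5 Lower Bounds

In this section we test the rate on a solvable example. A *pair target* on $\{\pm1\}^n$ has $p\le n/2$ disjoint pairs of positions. Each pair consists of two fair bits that agree with probability $3/4$. The pairs and the remaining fair bits are independent. Conditions (A), (B) and (C) hold with $\kappa=3$ and $L=1$. Moreover $D=2pI_0$, where $I_0>0$ is the mutual information within a pair.

An *oblivious schedule* is an ordered partition of the positions into at most $N$ rounds. It may be random, but it may not depend on the target or on the sampled tokens. Random-order unmasking with any round sizes is a special case.

**Theorem 5.1.** *There is a universal $c>0$ with the following property. Let $1\le p\le n/2$ and $N\le n/2$. For every oblivious schedule there is a pair target with $p$ pairs on which, with the exact denoiser,*
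$$\mathrm{TV}(\pi,\hat\pi)\ge c\min\{1,\sqrt D/N\}.$$

*Proof.* (1) *A test.* Let $\Gamma$ be the number of pairs whose two positions fall in the same round. Given the schedule, the number of agreeing pairs in the output is a sum of independent $\mathrm{Bin}(p-\Gamma,3/4)$ and $\mathrm{Bin}(\Gamma,1/2)$ variables.

Let $E$ be the event that this number is at least $j_0=\lceil3p/4\rceil$. Increasing $\Gamma$ from $r$ to $r+1$ lowers the probability of $E$ by
$$\tfrac14\,\mathbb P\big(\mathrm{Bin}(p-1-r,3/4)+\mathrm{Bin}(r,1/2)=j_0-1\big).$$
For $r\le\min\{\sqrt p,\,p-1\}$, this is at least $c_1/\sqrt p$ for a universal $c_1>0$. For large $p$, condition on the second binomial and apply the local de Moivre–Laplace theorem to the first, at a point within $O(\sqrt p)$ of its mean. For the finitely many remaining $p$, the probability is positive. Thus
$$\pi(E)-\hat\pi(E)\ge\frac{c_1}{\sqrt p}\,\mathbb E\min\{\Gamma,\sqrt p\}.\tag{10}$$

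(2) *Collisions.* Fix a partition with round sizes $k_\ell$, and place the pairs uniformly at random. A given pair falls within one round with probability
$$q=\frac{\sum_\ell k_\ell(k_\ell-1)}{n(n-1)}\ge\frac{n/N-1}{n-1}\ge\frac1{2N}.$$
If $p\ge2$, then $n\ge4$, and two given pairs both do so with probability at most
$$q^2\frac{n(n-1)}{(n-2)(n-3)}\le6q^2.$$
With $\rho=pq$, we have $\mathbb E\Gamma=\rho$ and $\mathbb E\Gamma^2\le\rho+6\rho^2$. The Paley–Zygmund inequality gives
$$\mathbb P(\Gamma>\rho/2)\ge\min\{\rho,1\}/28.\tag{11}$$
Since $\Gamma$ is an integer, it follows that $\mathbb E\min\{\Gamma,\sqrt p\}\ge\min\{\rho,\sqrt p\}/56$.

Average (10) over the placement of the pairs, and use $\rho\ge p/(2N)$. Some placement then satisfies the claim. $\square$

**Discussion:** (1) Under (A), (B) and (C), with fixed $\kappa\ge3$ and $L\ge1$, Theorems 4.3 and 5.1 determine the minimax number of rounds among oblivious schedules. For dependence at most $D\in[1,n]$ and small TV error $\varepsilon$, it is
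$$\Theta\big(\min\{n,\sqrt D/\varepsilon\}\big).$$

(2) On a pair target, random-order unmasking with $N\le n/2$ has order-conditional KL error $I_0\,\mathbb E\Gamma\ge D/(4N)$. No argument that passes through this quantity can prove Theorem 4.3.

(3) Some softness assumption is necessary. Suppose the bits of each pair always agree. A pair drawn within one round violates its constraint with probability $1/2$. By (11), the TV error is then $\Omega(\min\{1,p/N\})$, so linearly many rounds are needed when $p$ is proportional to $n$. This is consistent with the lower bound of Feng et al. [2025].

(4) The rounds must shrink at the end. The law $\pi(z)=2^{-n}(1+\frac12\prod_iz_i)$ satisfies (A), (B) and (C) with $\kappa=3$ and $L=1$. If the last nonempty round has two or more tokens, the output is uniform and the TV error is $1/4$. So equal round sizes cannot replace (2) in Theorem 4.3.

## 6 Conclusions

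We analyzed parallel unmasking as a sequential process with delay. For weakly dependent targets, its output error is controlled by the conditional mean of the delay error, which is much smaller than the delay error itself. With a cosine schedule, $O(\sqrt n/\varepsilon)$ network calls therefore suffice for TV error $\varepsilon$. Under summable influences the rate is $\sqrt D/N$, and it is optimal among oblivious schedules. We do not know whether the factor $1+n/N^2$ in Theorem 4.3 can be removed without (C), or whether (B) can be required only on typical contexts.
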